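# A Graded Kalman Decomposition for Uncertain Linear Systems with Slowly Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A possibly controllable state of an uncertain linear system may be uncontrollable for every constant value of the uncertainty. This paper determines how controllable the system becomes when the uncertainty is an unstructured gain $\Gamma(\nu t)$ drifting at a small rate $\nu$. For a generic smooth $\Gamma$, we find the exact order in $\nu$ of every eigenvalue of the finite horizon controllability Gramian on the possibly controllable subspace. The orders are explicit functions of the partial multiplicities of invariant zeros. They also determine the order of the infinite horizon quadratic cost on this subspace when no fixed mode lies on the imaginary axis. Together with their duals, they refine the Kalman decomposition of the uncertain system. For generic $\Gamma$, this gives the exact order of the least finite horizon error of a time varying reduced model of each dimension.

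## 1 Introduction

The Kalman decomposition identifies the states which can be deleted from a linear model without affecting its input-output behaviour. Petersen [1] extended it to systems with unstructured uncertainty described by an averaged integral quadratic constraint (IQC), using his notions of possible controllability [2] and robust unobservability [3]. Roughly, a state is possibly controllable if some admissible uncertainty allows it to be steered to the origin.

An IQC allows the uncertainty to vary arbitrarily fast, whereas physical parameters often drift slowly. The distinction matters. In the system $\dot x_1=u$, $\dot x_2=\Delta u$, every state is possibly controllable, but the state $(0,1)$ is uncontrollable for every constant $\Delta$. Such a state owes its place in the model to the variation of the uncertainty. We ask how much energy is needed to control such states when the variation is slow, and how much accuracy is lost by using fewer states.

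The closest earlier results come from decentralized control. Corfmat and Morse [4] determined the modes which remain uncontrollable under every constant output feedback; see also the rank tests for fixed modes in [5]. Anderson and Moore [6] showed that time varying gains can remove fixed modes; see also [7]. These results decide whether a Gramian is singular, but do not give its size under slow variation. Exact orders of control energy are known in a different limit, that of a short horizon for a controllable time invariant system [8], [9]. Exact minimality of linear fractional models is treated in [10]. We know of no earlier formula for the orders considered here.

Our results concern uncertainties $\Delta(t)=\Gamma(\nu t)$, where $\Gamma$ is smooth, has bounded derivatives, and satisfies a genericity condition at the origin. We restrict the system to its possibly controllable subspace, of dimension $n$, and suppose that the control input affects the uncertainty output. From the Rosenbrock system matrix, we compute integers $0\le e_1\le\dots\le e_n\le n-1$ with the following properties.

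1. The eigenvalues of the finite horizon controllability Gramian have exact orders $\nu^{2e_i}$. No uncertainty whose $j$th derivative is bounded by $\nu^j$ for all $j$ improves the order of a product of leading eigenvalues (Theorem 3).
2. If no fixed mode is on the imaginary axis, the exponents belonging to unstable fixed modes give the exact orders of the infinite horizon optimal cost. Thus, waiting for the uncertainty to change does not avoid this cost (Theorem 4).
3. In the minimal block of Petersen's decomposition, no mode is both weakly controllable and weakly observable. The union of the two lists of exponents then gives the exact order of the optimal finite horizon reduction error in each dimension (Theorem 5).

The proofs count approximate solutions of a dual system. A scaling argument reduces this count to a Hermite–Padé approximation problem, which we solve using Rosenbrock's theorem on the assignment of invariant polynomials.

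Section 2 defines the uncertainties and the exponents, and Section 3 recalls two existing results. Sections 4 and 5 develop the tools for the controllability results of Section 6. Section 7 treats the Kalman decomposition, Section 8 gives examples, and Section 9 concludes.

## 2 Problem Formulation

As in [1], the uncertain system is
$$
\dot x=Ax+B_1u+B_2\xi,\qquad z=C_1x+D_1u,\qquad y=C_2x+D_2\xi, \tag{1}
$$
with $x\in\mathbf R^n$, $u\in\mathbf R^m$, $\xi\in\mathbf R^r$ and $z\in\mathbf R^h$. Put
$$
G(s)=C_2(sI-A)^{-1}B_2+D_2,\qquad H(s)=C_1(sI-A)^{-1}B_1+D_1 .
$$

*Notation.* A prime denotes transposition, $a_+=\max(a,0)$, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We write $f\asymp g$ if $f/g$ lies between two positive constants for all small $\nu>0$. A polynomial of degree less than $d\le0$ is zero.

*System Uncertainty.* We take $\xi=\Delta(t)z$ with $\|\Delta(t)\|\le1$. Every such uncertainty satisfies the averaged IQC of [1]. The resulting system is
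$$
\dot x=A_\Delta x+B_\Delta u,\qquad y=C_\Delta x+D_\Delta u, \tag{2}
$$
where $A_\Delta=A+B_2\Delta C_1$, $B_\Delta=B_1+B_2\Delta D_1$, $C_\Delta=C_2+D_2\Delta C_1$ and $D_\Delta=D_2\Delta D_1$.

Let $\Phi$ be the transition matrix of (2), and put $b(t)=\Phi(0,t)B_{\Delta(t)}$ and $c(t)=C_{\Delta(t)}\Phi(t,0)$. On a fixed compact interval $\mathcal I$ of positive length, the Gramians are
$$
W_c=\int_{\mathcal I}b(t)b(t)'\,dt,\qquad W_o=\int_{\mathcal I}c(t)'c(t)\,dt .
$$
If $\mathcal I=[0,T]$ and $W_c>0$, the least energy which steers $x_0$ to the origin is $x_0'W_c^{-1}x_0$.

**Definition 1.** A *profile* is a $C^\infty$ function $\Gamma:\mathbf R\to\mathbf R^{r\times h}$ such that $\|\Gamma\|\le1$ and each derivative is bounded. It generates the uncertainties $\Delta(t)=\Gamma(\nu t)$. A statement holds for a *generic* profile if it holds whenever
$$
\pi\big(\Gamma(0),\Gamma^{(1)}(0),\dots,\Gamma^{(n-1)}(0)\big)\ne0,
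$$
where $\pi$ is a non-zero polynomial depending only on the matrices in (1).

We also let $\mathcal S_\nu$ be the set of smooth $\Delta$ with $\|\Delta^{(j)}(t)\|\le\nu^j$ for all $t$ and all $j\ge0$.

**Definition 2.** Suppose $H(s)\not\equiv0$. Let $J_k$ be the nilpotent Jordan block of size $k$. For $\lambda\in\mathbf C$ and $k\ge1$, put
$$
P(s)=\begin{bmatrix}A-sI&B_1\\C_1&D_1\end{bmatrix},\qquad
\varepsilon_\lambda(k)=nk-\operatorname{rank}\left(I_k\otimes P(\lambda)+J_k\otimes\begin{bmatrix}I_n&0\\0&0\end{bmatrix}\right).
$$
We call $\lambda$ a *controllability fixed mode* if $\operatorname{rank}P(\lambda)<n$. Its *controllability exponents* are the non-zero numbers among
$$
e_{\lambda,j}=\#\{k\ge1:\ \varepsilon_\lambda(k)\ge j\},\qquad j=1,2,\dots \tag{3}
$$
The exponents of all these modes, completed with zeros to a list of length $n$, are denoted $e_1\le\dots\le e_n$.

To make this explicit, let $\rho\ge1$ be the normal rank of $H$, so that $P$ has normal rank $n+\rho$. Let $\mu_1\ge\mu_2\ge\cdots$ be the partial multiplicities of $\lambda$ as a zero of $P$, extended by zeros. The Smith form of $P$ gives
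$$
\varepsilon_\lambda(k)=\sum_i\min(\mu_i,k)-\rho k . \tag{4}
$$
We set $\varepsilon_\lambda(k)=0$ for $k\le0$. By (4), $\varepsilon_\lambda$ is concave on $k\ge0$ with maximum $\sum_{i>\rho}\mu_i$. This maximum is positive exactly at the fixed modes. The minors of $P$ have degree at most $n$, so $P$ has at most $n$ zeros counted with multiplicity. Hence there are at most $n$ non-zero exponents, and each is at most $n-1$.

If $G(s)\not\equiv0$, the *observability fixed modes* and *observability exponents* are defined in the same way from
$$
P_o(s)=\begin{bmatrix}A-sI&B_2\\C_2&D_2\end{bmatrix}.
$$

## 3 Existing Results

**Theorem 1** (See [1], Theorems 1, 2, 5 and 6). *The differentially possibly controllable states of (1) are the controllable states of $(A,B_1)$ if $H(s)\equiv0$, and those of $(A,[B_1\ B_2])$ otherwise. On a sufficiently short horizon, the robustly unobservable states are the unobservable states of $(C_2,A)$ if $G(s)\equiv0$, and those of $([C_1'\ C_2']',A)$ otherwise.*

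If $H(s)\equiv0$, then $D_1=0$ and $C_1$ vanishes on the possibly controllable subspace, so $\Delta$ has no effect there. Otherwise, this subspace is invariant under every $A_\Delta$ and contains the range of every $B_\Delta$. Restricting the system to it, we arrive at the following assumption.

**Assumption 1.** $H(s)\not\equiv0$ and $(A,[B_1\ B_2])$ is controllable.

**Theorem 2** (Rosenbrock; see [11], Chapter 5). *Let $(\bar A,\bar B)$ be controllable with controllability indices $a_1\ge\dots\ge a_q\ge1$. Let $\phi_1,\dots,\phi_q$ be real monic polynomials such that $\phi_{i+1}$ divides $\phi_i$. Suppose that $\sum_{i\le j}\deg\phi_i\ge\sum_{i\le j}a_i$ for all $j$, with equality for $j=q$. Then there is a matrix $F$ such that the non-constant invariant polynomials of $\bar A+\bar BF$ are the non-constant $\phi_i$.*

## 4 Preliminary Results

### 4.1 Orders of Singular Values

The first lemma is a version of the local Smith form; e.g., see [12].

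**Lemma 1.** *Let $\Psi(\nu)$ be a $C^\infty$ family of linear maps from $\mathbf R^n$ to a Hilbert space. Let $\kappa_N$ be the dimension of the space of vector polynomials $a(\nu)$ of degree less than $N$ such that $\Psi(\nu)a(\nu)=O(\nu^N)$. Then there are $g_1\le\dots\le g_n$ in $\{0,1,\dots,\infty\}$, called the orders of $\Psi$, such that*
$$
\kappa_N=\sum_i\min(g_i,N),\qquad \sigma_i(\Psi(\nu))\asymp\nu^{g_i}.
$$
*For $g_i=\infty$, the last relation means decay faster than every power.*

*If all orders are finite, then $\Psi=Y(\nu)\operatorname{diag}(\nu^{g_i})Z(\nu)$, where $Y$ and $Z$ are continuous, $Z(0)$ is invertible and $Y(0)$ is injective. The range of $Y(0)$ lies in the sum of the ranges of the Taylor coefficients of $\Psi$.*

*Proof.* Let $\mathcal V_N$ be the space of values $a(0)$ of the polynomials counted by $\kappa_N$, and put $\mathcal V_0=\mathbf R^n$. These spaces decrease with $N$. The polynomials with $a(0)=0$ are $\nu$ times those counted by $\kappa_{N-1}$, so $\dim\mathcal V_N=\kappa_N-\kappa_{N-1}$. Choose a basis $a_i(0)$ adapted to this chain and put $g_i=\sup\{N:a_i(0)\in\mathcal V_N\}$. This gives the formula for $\kappa_N$.

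For finite $g_i$, extend $a_i(0)$ to a polynomial with $\Psi a_i=\nu^{g_i}y_i(\nu)$ and $y_i$ smooth. Suppose that $\sum\alpha_iy_i(0)=0$ non-trivially, and let $g$ be the largest $g_i$ with $\alpha_i\ne0$. The polynomial $\sum\alpha_i\nu^{g-g_i}a_i$ then shows that $\sum_{g_i=g}\alpha_ia_i(0)\in\mathcal V_{g+1}$, a contradiction. Hence the $y_i(0)$ are independent.

For infinite $g_i$, we can make $\Psi a_i$ vanish to any prescribed order. The remaining assertions follow with $Z^{-1}=[a_1\ \cdots\ a_n]$. $\square$

### 4.2 A Hermite–Padé Problem

**Lemma 2.** *Let $0\le a_1,\dots,a_q\le N$ be integers. For an $h\times q$ polynomial matrix $\Lambda(\tau)$, consider the map*
$$
f(\tau)\mapsto\Lambda(\tau)f(\tau)\bmod\tau^N
$$
*on vector polynomials with $\deg f_i<a_i$. Its kernel has dimension $(\sum_ia_i-hN)_+$ for all $\Lambda$ in a non-empty Zariski open set.*

*Proof.* It suffices to find one $\Lambda$ for which the map has maximal rank. By decreasing some $a_i$, or appending components with $a_i=1$, we may suppose that $\sum a_i=hN$. We discard components with $a_i=0$; at least $h$ components remain.

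Take a Brunovský pair $(\bar A,\bar B)$ with indices $a_i$ and input columns $\bar b_i$. The vectors $\bar A^k\bar b_i$, $k<a_i$, form a basis, and $\bar A^{a_i}\bar b_i=0$. Since $a_i\le N$, Theorem 2 gives a matrix $\tilde A=\bar A+\bar BF$ consisting of $h$ nilpotent Jordan blocks of size $N$, up to similarity.

The vector $\tilde A^k\bar b_i-\bar A^k\bar b_i$ is a combination of vectors $\bar A^l\bar b_j$ with $l<k$. Hence the vectors $\tilde A^k\bar b_i$, $k<a_i$, also form a basis. Identify the state space with $(\mathbf R[\tau]/\tau^N)^h$ so that $\tilde A$ is multiplication by $\tau$. Taking the $\bar b_i$ as the columns of $\Lambda$ makes the map bijective. $\square$

### 4.3 Splitting a Slowly Varying System

The next lemma is classical; e.g., see [13].

**Lemma 3.** *Let $\hat A(\tau)$ be a smooth real square matrix. Partition the spectrum of $\hat A(0)$ into sets $\Omega_1,\Omega_2$ which are closed under conjugation. For every $N$, there is a smooth real invertible matrix $S(\tau,\nu)$ near $(0,0)$ such that*
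$$
S^{-1}(\hat AS-\nu\,\partial_\tau S)=\operatorname{diag}\big(\hat A_1(\tau,\nu),\hat A_2(\tau,\nu)\big)+O(\nu^N),
$$
*where $\hat A_j$ is smooth and $\hat A_j(0,0)$ has spectrum $\Omega_j$.*

*Proof.* The spectral projections of $\hat A(\tau)$ give the case $N=1$. If the off-diagonal part is $\nu^NR(\tau)+O(\nu^{N+1})$, replace $S$ by $S(I+\nu^NX(\tau))$. Here $X$ is block off-diagonal and solves
$$
[\operatorname{diag}(\hat A_1,\hat A_2)(\tau,0),\,X(\tau)]=-R(\tau).
$$
These Sylvester equations have a unique smooth solution for small $\tau$, because the two spectra are disjoint. $\square$

## 5 Approximate Solutions of the Dual System

Assumption 1 is in force throughout this section. For a profile $\Gamma$, the dual system is
$$
\dot p=-A'p-C_1'\eta,\qquad w=B_1'p+D_1'\eta,\qquad \eta=\Gamma(\nu t)'B_2'p . \tag{5}
$$
Its output is $w(t)=b(t)'p(0)$. Thus, the map $\Psi(\nu):p(0)\mapsto w\in\mathbf L_2(\mathcal I)$ is smooth in $\nu$ and satisfies $W_c=\Psi^*\Psi$.

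A *silent solution of order $N$* is a complex valued expression
$$
(p,\eta)=\sum_{j<N}\nu^j\big(p_j(t),\eta_j(t)\big)
$$
which satisfies (5) with $w=0$ modulo $\nu^N$, when $\Gamma$ is replaced by its Taylor series. The initial values of the real silent solutions are exactly the polynomials counted in Lemma 1.

Each $p_j$ satisfies a differential equation with constant matrix $-A_{\Gamma(0)}'$, forced by constant matrices times $t^ip_{j-i}$, $1\le i\le j$. By induction, $p_j$ and $\eta_j$ are sums of terms $e^{-\lambda t}v(t)$, where $\lambda$ is an eigenvalue of $A_{\Gamma(0)}$ and $v$ is a polynomial with
$$
\deg v\le n-1+j(n+1)<N(n+1). \tag{6}
$$
In particular, a coefficient of $w$ which vanishes on $\mathcal I$ vanishes everywhere.

The equations have coefficients polynomial in $t$, so the terms of a silent solution containing a given $e^{-\lambda t}$ again form a silent solution. We call it a silent solution *at $\lambda$*. If $\kappa_N(\lambda)$ denotes the dimension of the space of these, then
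$$
\kappa_N=\sum_\lambda\kappa_N(\lambda). \tag{7}
$$
We will use the following consequence of Assumption 1 and the Hautus test:
$$
P(\lambda)'\begin{bmatrix}p\\\eta\end{bmatrix}=0,\quad\eta=0,\quad B_2'p=0\quad\Longrightarrow\quad p=0 . \tag{8}
$$

The next lemma is essentially contained in [4].

**Lemma 4.** *If $\Gamma(0)$ lies outside a certain proper algebraic set, then $\kappa_N(\lambda)=0$ for all $N$ and all $\lambda$ which are not zeros of $P$.*

*Proof.* In a non-zero silent solution at $\lambda$, take the lowest non-zero coefficient in $\nu$, and then its highest coefficient in $t$. This gives a non-zero vector $v=(p,\eta)\in\ker P(\lambda)'$ with $\eta=KB_2'p$, where $K=\Gamma(0)'$. By (8), $B_2'p\ne0$. For given $v$, the last equation therefore imposes $h$ independent conditions on $K$.

If $\lambda$ is not a zero of $P$, then $\dim\ker P(\lambda)'=h-\rho$. Hence the complex triples $(\lambda,\operatorname{span}v,K)$ of this kind form a constructible set of dimension at most
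$$
1+(h-\rho-1)+(hr-h)=hr-\rho<hr .
$$
Its projection onto the space of matrices $K$ lies in a proper algebraic set. $\square$

The following count is the central step of the paper.

**Lemma 5.** *For every profile, every $\lambda$ and every $N\ge1$,*
$$
\kappa_N(\lambda)\ge\sum_j\min(e_{\lambda,j},N). \tag{9}
$$
*For a generic profile, equality holds for all $\lambda$ and $N$.*

*Proof.* Fix $\lambda$ and $N$. Write $\varepsilon=\varepsilon_\lambda$, let $\beta$ be the right side of (9), and put $\Sigma(k)=\sum_{i=0}^{N-1}\varepsilon(k-i)$.

**Claim.**
$$
\beta=\max_{k\ge0}\Sigma(k)=\sum_{k\ge1}\big(\varepsilon(k)-\varepsilon(k-N)\big)_+ . \tag{10}
$$

By concavity, the sets $I_j=\{k:\varepsilon(k)\ge j\}$, $j\ge1$, are nested intervals, and $I_1=\{1,\dots,e_{\lambda,1}\}$. The sum of $\varepsilon$ over a window $I$ of $N$ consecutive integers is at most $\sum_j\#(I\cap I_j)\le\beta$. Equality holds for a window in $(-\infty,e_{\lambda,1}]$ which contains each $I_j$ of size at most $N$ and is contained in each larger one. Such a window exists because the intervals are nested. This proves the first equality.

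Next, $\Sigma(k)-\Sigma(k-1)=\varepsilon(k)-\varepsilon(k-N)$ has the sign of the slope of the chord of $\varepsilon$ over $[(k-N)_+,k]$. This slope is non-increasing in $k$ and eventually negative. Since $\Sigma(0)=0$, the maximum of $\Sigma$ is the sum of its positive increments. This proves the claim.

*Step 1: A normal form.* Write $\partial=d/dt$ and $(p,\eta)=e^{-\lambda t}v(t)$. The first two equations of (5), with $w=0$, become
$$
P(\lambda-\partial)'v=0 .
$$
Formal power series in $\partial$ act on polynomials, so we may use the Smith form of $P(\lambda-s)'$ over $\mathbf C[[s]]$. It parametrizes the polynomial solutions bijectively as
$$
v=V(\partial)\zeta,\qquad\deg\zeta_i<d_i,\quad i=1,\dots,q .
$$
Here the list $d_i$ consists of the non-zero $\mu_i$ and $h-\rho$ copies of $\infty$. The columns of $V(0)$ form a basis of $\ker P(\lambda)'$, so $\deg v=\deg\zeta$. By (4),
$$
\sum_i\min(d_i,k)-hk=\varepsilon(k),\qquad k\ge0. \tag{11}
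$$
Put
$$
M(s)=\begin{bmatrix}0&I_h\\B_2'&0\end{bmatrix}V(s),\qquad L(\tau)=[\,I_h\ \ {-\Gamma(\tau)'}\,].
$$
By (8), $M(0)$ is injective. The silent solutions at $\lambda$ correspond to the expressions $\zeta=\sum_{j<N}\nu^j\zeta^{[j]}(t)$ which satisfy $\deg_t\zeta_i<d_i$ and
$$
L(\nu t)M(\partial)\zeta=0\bmod\nu^N. \tag{12}
$$

*Step 2: The lower bound.* Fix $k\ge0$, put $k_j=k-N+1+j$, and require that $\deg\zeta^{[j]}<k_j$. The coefficient of $\nu^j$ in (12) then also has degree less than $k_j$. By (11), the number of unknowns exceeds the number of equations by $\sum_j\varepsilon(k_j)=\Sigma(k)$. Together with (10), this proves (9).

*Step 3: A homogeneous problem.* Consider the simpler equation
$$
\Lambda(\nu t)\zeta=0\bmod\nu^N,\qquad\deg_t\zeta_i<d_i, \tag{13}
$$
where $\Lambda$ is an $h\times q$ polynomial matrix. Multiplication by $\tau=\nu t$ preserves the weight $a-j$ of a monomial $\nu^jt^a$. Thus, (13) splits according to weight.

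For $k\ge1$, put $k_-=(k-N)_+$. The monomials of weight $k-N$ with $0\le j<N$ are those with $k_-\le a<k$. They are the multiples of the first one by $1,\tau,\dots,\tau^{k-k_--1}$. The component $\zeta_i$ may contain the first
$$
a_i=\min(d_i,k)-\min(d_i,k_-)
$$
of them. So this part of (13) is the problem of Lemma 2 modulo $\tau^{k-k_-}$.

Only finitely many distinct problems occur, because $0\le a_i\le k-k_-\le N$. Hence a single $\Lambda$ gives maximal rank in all of them. By (11) and (10), the solution space of (13) then has dimension
$$
\sum_{k\ge1}\big(\varepsilon(k)-\varepsilon(k_-)\big)_+=\beta .
$$

*Step 4: Return to the original problem.* Let $\mathcal Z$ be the finite dimensional space of $\zeta$ with $\deg_\nu\zeta<N$ and $\deg_t\zeta_i<\min(d_i,N(n+1))$. By (6), it contains all solutions of (12).

For any complex $h\times(h+r)$ polynomial matrix $L$ of degree less than $N$, and any $\theta\in\mathbf C$, let $\kappa(L,\theta)$ be the nullity on $\mathcal Z$ of
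$$
\zeta\mapsto L(\nu t)M(\theta\partial)\zeta\bmod\nu^N .
$$
This map depends polynomially on $(L,\theta)$, so the condition $\kappa(L,\theta)\le\beta$ is Zariski open. It holds at some point with $\theta=0$, since the injectivity of $M(0)$ allows us to solve $LM(0)=\Lambda$ for the matrix of Step 3. Therefore it also holds at a point where $\theta\ne0$ and $L=[L_1\ L_2]$ has an invertible $h\times h$ block $L_1(0)$.

The substitution $\zeta(t,\nu)\mapsto\zeta(\theta t,\nu/\theta)$ preserves $\mathcal Z$ and the product $\nu t$. It shows that $\kappa(L,\theta)=\kappa(L,1)$. Multiplying on the left by $L_1(\nu t)^{-1}$ modulo $\nu^N$ does not change the kernel. Hence
$$
\kappa\big([\,I_h\ \ {-K}\,],1\big)\le\beta
$$
for some polynomial matrix $K$. This inequality therefore holds outside a proper algebraic set of $K$, and such a set cannot contain all real $K$. So equality holds in (9) when the first $N$ Taylor coefficients of $\Gamma$ avoid the zeros of a non-zero polynomial.

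*Step 5: Finitely many conditions suffice.* Impose the condition of Lemma 4, together with those of Step 4 for $N\le n$ at each zero of $P$. By (7), $\kappa_N=\sum_i\min(e_i,N)$ for $N\le n$. Since $e_i<n$, Lemma 1 shows that the orders of $\Psi$ are the $e_i$. The formula for $\kappa_N$ then holds for every $N$, which forces equality in each instance of (9). $\square$

We also need to know how the exponents behave under splitting.

**Lemma 6.** *Let $\Gamma$ be generic and let $F$ be a constant matrix. Apply Lemma 3, with $N\ge n$, to $\hat A(\tau)=A_{\Gamma(\tau)}+B_{\Gamma(\tau)}F$, and partition $S^{-1}B_{\Gamma(\tau)}$ into blocks $\hat B_1,\hat B_2$. Define $\Psi_j$ as above for the pair $(\hat A_j,\hat B_j)(\nu t,\nu)$.*

*Then the orders of $\Psi_j$ are the controllability exponents of the modes in $\Omega_j$, completed with zeros. The Taylor coefficients of $\Psi_j$ take values in the span of the functions $t^ke^{-\lambda t}$, $\lambda\in\Omega_j$, with vector coefficients.*

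*Proof.* The feedback adds $-F'w$ to $\dot p$, so it does not change the silent solutions. The Taylor coefficients in $\nu$ of $S(\nu t,\nu)$ and its inverse are polynomials in $t$. Hence the substitution $\hat p=S(\nu t,\nu)'p$ preserves silent solutions at $\lambda$ of order at most $N$.

Modulo $\nu^N$, the equation for $\hat p$ is block diagonal, and its $j$th component contains only exponentials $e^{-\lambda t}$ with $\lambda\in\Omega_j$. This proves the last assertion. It also shows that the silent solutions at $\lambda\in\Omega_j$ are exactly those of the $j$th block. Lemma 5 now gives $\kappa_1,\dots,\kappa_n$ for $\Psi_j$. These determine its orders, as in Step 5. $\square$

## 6 Main Results on Controllability

We first consider a finite horizon.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) For a generic profile and $\Delta(t)=\Gamma(\nu t)$,*
$$
\sigma_i(W_c)\asymp\nu^{2e_i},\qquad i=1,\dots,n .
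$$

*(ii) For $k=1,\dots,n$,*
$$
\sup_{\Delta\in\mathcal S_\nu}\ \prod_{i=1}^k\sigma_i(W_c)\asymp\nu^{2(e_1+\dots+e_k)} .
$$

*Proof.* Part (i) follows from Lemmas 1 and 5, (7) and $W_c=\Psi^*\Psi$.

For (ii), put $E_k=e_1+\dots+e_k$. Let $\Gamma$ be any profile and let $g_i$ be the orders of $\Psi$. Applying (9) with $N=e_k$ (the case $e_k=0$ being trivial) gives
$$
\sum_{i\le k}g_i\ \ge\ \sum_{i=1}^n\min(g_i,N)-(n-k)N\ \ge\ \sum_{i=1}^n\min(e_i,N)-(n-k)N=E_k . \tag{14}
$$
The norm of the exterior power $\bigwedge^k\Psi$ is $\sigma_1(\Psi)\cdots\sigma_k(\Psi)$. So (14) shows that its Taylor coefficients of order less than $E_k$ vanish.

Every element of $\mathcal S_\nu$ is generated by a profile whose derivatives are all bounded by one. For such profiles, the $E_k$th derivative of $\bigwedge^k\Psi$ on $[0,1]$ is bounded by a constant depending only on the system and $\mathcal I$. Taylor's theorem gives the upper bound in (ii).

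For the lower bound, consider trigonometric polynomials with $n$ fixed distinct frequencies in $(0,1]$ and small coefficients. All their derivatives are bounded by one, and their $(n-1)$-jets at the origin fill a neighbourhood of zero. One of them is therefore generic, and (i) applies. $\square$

*Remark.* For a generic profile, the worst case energy needed to steer a unit state to the origin on $[0,T]$ has order $\nu^{-2e_n}$. By (3), $e_n$ is the largest $k\ge0$ for which the block matrix in Definition 2 has rank less than $nk$ at some $\lambda$, or zero if there is none. Under Assumption 1, the exponents do not depend on $B_2$. The number of non-zero exponents, $\sum_\lambda\sum_{i>\rho}\mu_i(\lambda)$, is the generic uncontrollable dimension for constant gains found in [4].

One might hope to reduce the energy by waiting for a time of order $1/\nu$, during which the uncertainty changes appreciably. The next theorem shows that this does not help with unstable fixed modes. Define $X_\nu$ by
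$$
x_0'X_\nu x_0=\inf_u\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,dt,\qquad x(0)=x_0,
$$
for the system (2) with $\Delta(t)=\Gamma(\nu t)$ known in advance.

**Theorem 4.** *Suppose that Assumption 1 holds and that no controllability fixed mode lies on the imaginary axis. Let $e_1^+\ge\dots\ge e_n^+$ be the controllability exponents of the modes with $\operatorname{Re}\lambda>0$, completed with zeros. Then, for a generic profile,*
$$
\sigma_i(X_\nu)\asymp\nu^{-2e_i^+},\qquad i=1,\dots,n .
$$

*Proof.* By Theorem 3, $X_\nu$ is finite for small $\nu$. Below, $C$ denotes constants independent of $\nu$ and $x_0$.

*Lower bound.* On a trajectory of finite cost, $x$ and $\dot x$ are square integrable, so $x(t)\to0$. Integrating the derivative of $\|x\|^2$ gives $X_\nu\ge I/C$.

Let $p$ be a real silent solution of order $N$ containing only exponentials $e^{-\lambda t}$ with $\operatorname{Re}\lambda>0$. The Taylor remainder of $\Gamma(\nu t)$ is at most $C(\nu t)^N$ for all $t\ge0$. Therefore $\dot p+A_\Delta'p$ and $B_\Delta'p$ are $O(\nu^N)$ in $\mathbf L_2[0,\infty)$. The identity
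$$
-p(0)'x_0=\int_0^\infty\big((\dot p+A_\Delta'p)'x+(B_\Delta'p)'u\big)\,dt
$$
then gives
$$
|p(0)'x_0|^2\le C\nu^{2N}\,x_0'X_\nu x_0 . \tag{15}
$$
If $p_0(0)=0$, then $p$ is $\nu$ times a silent solution of order $N-1$. By Lemma 5, the leading values $p_0(0)$ thus fill a space of dimension
$$
\sum_{\operatorname{Re}\lambda>0}\big(\kappa_N(\lambda)-\kappa_{N-1}(\lambda)\big)=\#\{i:e_i^+\ge N\}.
$$
Apply (15) to solutions whose leading values form a basis of this space. It follows that at least this many eigenvalues of $X_\nu$ exceed $\nu^{-2N}/C$. Varying $N$ proves the lower bound.

*Upper bound.* By Lemma 5 with $N=1$, the uncontrollable eigenvalues of $(A_{\Gamma(0)},B_{\Gamma(0)})$ are the fixed modes. Choose $F$ to place the controllable eigenvalues in the open left half plane, and put $u=Fx+v$. Let $\Omega_1$ and $\Omega_2$ be the resulting stable and unstable spectra.

Fix $\alpha,\gamma>0$ such that $\operatorname{Re}\lambda<-\alpha$ on $\Omega_1$ and $\operatorname{Re}\lambda<\gamma$ on $\Omega_2$. Put $E=\sum_ie_i$, choose an integer $N\ge\max\{n,(E+1)(1+\gamma/\alpha)\}$, and let
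$$
t_1=\alpha^{-1}(E+1)\log(1/\nu).
$$
Use the coordinates $(x_1,x_2)=S(\nu t,\nu)^{-1}x$ of Lemma 6. Since $\nu t_1\to0$, these are defined on $[0,t_1]$, and the transformed coefficients converge uniformly there to constant matrices.

Let $W_2$ be the controllability Gramian of the second block on $[0,1]$, and put
$$
Q(x_0)=\|x_1(0)\|^2+x_2(0)'W_2^{-1}x_2(0).
$$
By Lemma 6, the eigenvalues of $Q$ have orders $\nu^{-2e_i^+}$. It remains to find a control of cost at most $CQ(x_0)$.

First omit the $O(\nu^N)$ term of Lemma 3. Let $v$ steer $x_2$ to zero on $[0,1]$ with least energy, and put $v=0$ on $(1,t_1]$. The state of this truncated system is bounded by $Ce^{-\alpha t}Q(x_0)^{1/2}$. By variation of constants, the true state under the same input $v$ satisfies
$$
\|x(t)\|\le C\big(e^{-\alpha t}+\nu^Ne^{\gamma t}\big)Q(x_0)^{1/2},\qquad0\le t\le t_1 .
$$
Hence the cost on $[0,t_1]$ is at most $CQ(x_0)$, and $\|x(t_1)\|^2\le C\nu^{2E+2}Q(x_0)$.

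Finally, let $d(\tau,\nu)$ be the determinant of the controllability Gramian on $[0,1]$ for the shifted profile $\Gamma(\tau+\cdot)$. This function is smooth, and by (14) it is $O(\nu^{2E})$ for each $\tau$. So $d/\nu^{2E}$ extends continuously to $\nu=0$, and it is positive at $(0,0)$ by Theorem 3(i). At $\tau=\nu t_1$, the least eigenvalue of the Gramian is therefore at least $\nu^{2E}/C$. Thus $x(t_1)$ can be steered to zero on $[t_1,t_1+1]$ at a cost of at most $CQ(x_0)$. $\square$

## 7 Kalman Decompositions

The decomposition of [1] has four cases, according to whether $G$ and $H$ vanish. In each case, we consider the map from $u$ to $y$ in (2) with $x(0)=0$.

**Cases 1–3.** $G(s)\equiv0$ or $H(s)\equiv0$. If $H(s)\equiv0$, then $z$ and $\xi$ remain zero. If $G(s)\equiv0$, then $\xi$ does not affect $y$. In either event, the input-output map is that of the nominal system and does not depend on $\nu$.

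**Case 4.** $G(s)\not\equiv0$ and $H(s)\not\equiv0$. Passing to the controllable-observable block of the decomposition in [1] changes neither $G$, $H$ nor the input-output map. We may therefore make the following assumption.

**Assumption 2.** $G(s)\not\equiv0$, $H(s)\not\equiv0$, and the triple $([C_1'\ C_2']',A,[B_1\ B_2])$ is minimal.

With $u=0$, the system (2) has the form (5) after the replacement
$$
(A,B_1,B_2,C_1,D_1,\Gamma)\ \to\ (-A',C_2',C_1',-B_2',D_2',\Gamma').
$$
This turns $P(s)$ into $P_o(-s)'\operatorname{diag}(-I,I)$. Hence Theorem 3 and Lemma 6 have duals for $W_o$ and the observability exponents.

In general, the eigenvalues of two Gramians do not determine the Hankel singular values, which also depend on the relative position of the Gramians. The next lemma removes this difficulty.

**Lemma 7.** *Under Assumption 2, no $\lambda$ is both a controllability fixed mode and an observability fixed mode.*

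*Proof.* Let $A-\lambda I$ have rank $n-g$. Let the rows of $U$ and the columns of $V$ be bases of its left and right kernels. Eliminating the invertible part of $A-\lambda I$ leaves a block triangular matrix, which gives
$$
\operatorname{rank}\begin{bmatrix}A-\lambda I&B_i\\C_i&D_i\end{bmatrix}\ge n-g+\operatorname{rank}UB_i+\operatorname{rank}C_iV,\qquad i=1,2. \tag{16}
$$
By the Hautus test, $\operatorname{rank}UB_1+\operatorname{rank}UB_2\ge g$ and $\operatorname{rank}C_1V+\operatorname{rank}C_2V\ge g$. Adding the two inequalities (16) yields $\operatorname{rank}P(\lambda)+\operatorname{rank}P_o(\lambda)\ge2n$. $\square$

Fix $T>0$. Let $\delta_k(\nu)$ be the infimum of the induced $\mathbf L_2[0,T]$ norm of the difference between the input-output map of (2) and that of a linear time varying system with $k$ states. The approximating system has continuous coefficients and zero initial state, and it may depend on $\Gamma$ and $\nu$.

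**Theorem 5.** *Suppose that Assumption 2 holds. Then there are at most $n$ non-zero controllability and observability exponents in total. Let $\ell_1\le\dots\le\ell_n$ be their combined list, completed with zeros. For a generic profile and $\Delta(t)=\Gamma(\nu t)$, the following statements hold.*

*(i) For any compact intervals $\mathcal I,\mathcal J$ of positive length, the operator $\mathcal K:\mathbf L_2(\mathcal I)\to\mathbf L_2(\mathcal J)$ with kernel $c(t)b(s)$ satisfies $\sigma_i(\mathcal K)\asymp\nu^{\ell_i}$, $i=1,\dots,n$. When $\mathcal I$ precedes $\mathcal J$, these are the finite horizon Hankel singular values of (2).*

*(ii) For $k=0,\dots,n-1$,*
$$
\delta_k(\nu)\asymp\nu^{\ell_{k+1}} .
$$

*Proof.* Take a generic profile. Let $\Omega_1$ be the set of controllability fixed modes, and let $\Omega_2$ be the rest of the spectrum of $A_{\Gamma(0)}$. By Lemma 7, all observability fixed modes lie in $\Omega_2$.

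Apply Lemma 3 to $A_{\Gamma(\tau)}$ with $N=n$. Let $\Psi_j$ be the maps of Lemma 6 with $F=0$. Let $\Psi_j^o$ map the initial state of the $j$th block to its free output on $\mathcal J$. Then
$$
\mathcal K=\Psi_1^o\Psi_1^*+\Psi_2^o\Psi_2^*+O(\nu^n).
$$
By Lemma 6 and its dual, $\Psi_1$ carries all the non-zero controllability exponents and $\Psi_2^o$ carries all the non-zero observability exponents. Hence their total number is at most $n$. All orders of $\Psi_2$ and $\Psi_1^o$ are zero.

Use Lemma 1 to write $\Psi_1=Y_c\Theta_cZ_c$ and $\Psi_2^o=Y_o\Theta_oZ_o$, where $\Theta_c$ and $\Theta_o$ are diagonal matrices of powers of $\nu$. Then
$$
\mathcal K=[\Psi_1^o\ \ Y_o]\begin{bmatrix}Z_c'\Theta_c&0\\0&\Theta_oZ_o\end{bmatrix}[Y_c\ \ \Psi_2]^*+O(\nu^n).
$$
At $\nu=0$, both $[\Psi_1^o\ Y_o]$ and $[Y_c\ \Psi_2]$ are injective. Indeed, each consists of two injective maps whose ranges involve disjoint sets of exponentials. The middle factor has singular values of orders $\nu^{\ell_i}$, and $\ell_i<n$. This proves (i).

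For the lower bound in (ii), restrict the inputs to $\mathcal I=[0,T/2]$ and the outputs to $\mathcal J=[T/2,T]$. The input-output map of (2) becomes $\mathcal K$, while that of a system with $k$ states has rank at most $k$. This standard argument (e.g., see [14]) gives $\delta_k\ge\sigma_{k+1}(\mathcal K)$.

For the upper bound, take $\mathcal I=\mathcal J=[0,T]$ and keep the first $k$ terms of the singular value expansion of $\mathcal K$. This gives a continuous kernel $\hat c(t)\hat b(s)$ of rank $k$ with Hilbert–Schmidt error $O(\nu^{\ell_{k+1}})$. Restricting both kernels to $s\le t$ cannot increase this error. Hence the system
$$
\dot{\hat x}=\hat b(t)u,\qquad\hat y=\hat c(t)\hat x+D_{\Delta(t)}u
$$
has the required accuracy. $\square$

*Remark.* Under a generic slow drift, the minimal block of Case 4 thus contains three kinds of states: those controllable and observable uniformly in $\nu$, those which are only weakly controllable, and those which are only weakly observable. No state is weak in both senses. All $n$ states are needed for an exact model, while the least dimension giving an error $o(\nu^j)$ is $\#\{i:\ell_i\le j\}$.

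## 8 Illustrative Examples

### 8.1 Example 1

Consider two chains of integrators which share an input:
$$
y_1^{(a)}=u,\qquad y_2^{(b)}=\xi,\qquad z=u .
$$
Here $n=a+b$ and $H(s)=1$, and every state is possibly controllable. The only zero of $P$ is at the origin, with partial multiplicities $a$ and $b$. By (3) and (4), the non-zero exponents are
$$
a+b-1,\quad a+b-3,\quad\dots,\quad|a-b|+1 . \tag{17}
$$
Thus the bound $e_n\le n-1$ is attained for every $n\ge2$.

For $a=b=2$, this can be checked directly. The components of $b(t)$ are, up to sign and order, $1$, $t$, $\Delta$ and $t\Delta$. Let $\gamma_j$ be the Taylor coefficients of $\Gamma$. Modulo the span of $1$ and $t$,
$$
t\Delta\equiv\gamma_1\nu t^2+\gamma_2\nu^2t^3+O(\nu^3),\qquad\Delta\equiv\gamma_2\nu^2t^2+\gamma_3\nu^3t^3+O(\nu^4).
$$
Eliminating $t^2$ gives the orders $(0,0,1,3)$ whenever $\gamma_1(\gamma_1\gamma_3-\gamma_2^2)\ne0$. Thus, genericity here means that the Schwarzian derivative of $\Gamma$ at the origin is defined and non-zero.

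For instance, $\Delta=\sin\nu t$ gives a worst case energy of order $\nu^{-6}$. The non-generic choice $\Delta=\cos\nu t$ gives the orders $(0,0,2,2)$ and a worst case energy of order $\nu^{-4}$. Hence genericity cannot be dropped from Theorem 3(i), and the products in Theorem 3(ii) cannot be replaced by individual eigenvalues.

### 8.2 Example 2

Place a scalar uncertain gain between a filter and its inverse:
$$
z=H(s)u,\qquad y=H(s)^{-1}\xi,\qquad H(s)=\left(\frac{s+1}{s+2}\right)^a .
$$
Minimal realizations of the two filters give a system with $n=2a$ which satisfies Assumption 2. So the decomposition of [1] removes no states. On the other hand, every constant $\Delta$ gives $y=\Delta u$, which requires no states at all.

The matrix $P$ has partial multiplicities $(a,a)$ at $-1$, and $P_o$ has partial multiplicities $(a,a)$ at $-2$. By (17), the combined list of exponents is $1,1,3,3,\dots,2a-1,2a-1$. For a generic profile, Theorem 5 gives the accuracy available at every intermediate dimension:
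$$
\delta_k(\nu)\asymp\nu^{2\lfloor k/2\rfloor+1},\qquad0\le k<2a .
$$

*Remark.* Suppose that Assumption 1 holds with $A=A'$ and $B_2=\pm C_1'$. Taking $V=U'$ in (16) shows that there are no controllability fixed modes. After scaling the capacitor voltages, the circuit in Example 2, Case 1 of [1] has this form. This explains why constant values of the uncertain resistance make that circuit controllable.

## 9 Conclusions and Future Research

For an unstructured gain with a generic slow drift, the zero structure of two system matrices determines the orders of the Gramian eigenvalues and of the optimal finite horizon reduction errors. In the absence of fixed modes on the imaginary axis, it also determines the orders of the infinite horizon cost.

Three questions remain open. The first is the infinite horizon cost when a fixed mode lies on the imaginary axis. The second is the best order of a single Gramian eigenvalue over $\mathcal S_\nu$, which by Example 1 can differ from the generic order. The third is the case of structured uncertainty, where the matrix $\Lambda$ in the proof of Lemma 5 can no longer be chosen freely.
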